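# A SHORT PROOF OF THE CHAN–SUN THEOREM ON NONDEGENERACY AND STRONG REGULARITY IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Sun proved that the following properties of a Karush-Kuhn-Tucker (KKT) point of a linear semidefinite program are equivalent: primal and dual constraint nondegeneracy, strong regularity, local Lipschitz invertibility of the projection form of the KKT system, and nonsingularity of its Clarke generalized Jacobian, of its B-subdifferential, or of two particular elements of the latter. We give a short proof of the whole theorem. It rests on one elementary inequality for the positive and negative parts of two symmetric matrices, which replaces both the description of the generalized Jacobians of the metric projector and the second order optimality theory used before. The only result quoted, apart from basic linear algebra and convex analysis, is Clarke's inverse function theorem. Applied to matrices of twice the order, the same inequality gives the corresponding equivalences for the smoothed KKT system.

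**Key words.** Semidefinite programming, constraint nondegeneracy, strong regularity, generalized Jacobian, metric projector

**AMS subject classifications.** 90C22, 90C31, 49J52

## 1. Introduction

Consider the linear semidefinite programming (SDP) problem and its dual,

$$
\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\in\mathcal S^n_+\},\qquad
\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\in\mathcal S^n_+\}. \tag{1.1}
$$

Here $\mathcal S^n$ is the space of real symmetric matrices of order $n$ with the trace inner product, and $\mathcal S^n_+$ is its positive semidefinite cone. The data are $C\in\mathcal S^n$, $b\in\Re^m$, and a linear map $\mathcal A:\mathcal S^n\to\Re^m$ with adjoint $\mathcal A^*$. A KKT point is a solution $Z=(X,y,S)$ of

$$
\mathcal A^*y+S=C,\qquad \mathcal AX=b,\qquad X,S\in\mathcal S^n_+,\qquad \langle X,S\rangle=0. \tag{1.2}
$$

If $\Pi$ denotes the metric projector onto $\mathcal S^n_+$, the KKT points are the zeros of

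$$
F(X,y,S):=\big(C-\mathcal A^*y-S,\ \ \mathcal AX-b,\ \ X-\Pi(X-S)\big). \tag{1.3}
$$

Chan and Sun [3, Theorem 3.11] showed that a KKT point is strongly regular in the sense of Robinson [14] exactly when it is primal and dual nondegenerate. They also showed that this is equivalent to the nonsingularity of Clarke's generalized Jacobian of $F$, and that it suffices to test two elements of the B-subdifferential.

The substantial step is from nondegeneracy to the nonsingularity of every generalized Jacobian. In [3], dual nondegeneracy is first converted into the strong second order sufficient condition, and a result of Sun on nonlinear SDP [15, Proposition 3.2] is then invoked. That result depends on a block description of the generalized Jacobians of $\Pi$, which is obtained in turn from the directional derivative of $\Pi$ [13, 15].

The theorem has since been developed in several directions. Kong, Tunçel, and Xiu [10] extended it to symmetric cones. Feng, Ding, and Li [6] studied the two test elements separately, using the block description and second order conditions. Tang and Wang [17] and Gfrerer and Outrata [7] obtained related characterizations for composite optimization through second order generalized differentiation. These works aim at greater generality. Our question is a different one:

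*How much of this theory does the linear SDP problem require?*

Our first objective is to prove the theorem without second order conditions, without a formula for the directional derivative of $\Pi$ at singular matrices, and without describing the generalized Jacobians of $\Pi$. We sharpen the monotonicity inequality for $\Pi$ by two squared terms (Lemma 2.1). The sharpened inequality survives differentiation, limits, and convex combinations, so it holds for every generalized Jacobian. On a null vector of the linearized KKT system it forces both terms to vanish, and nondegeneracy then says precisely that the vector is zero. We have not found this argument in the literature. As in [3], we assume neither strict complementarity, nor strict feasibility, nor surjectivity of $\mathcal A$.

Our second objective is the companion result [3, Proposition 4.2] on the smoothed KKT system. Its original proof needs a separate analysis of the generalized Jacobians of the smoothing function. Here it follows from the same inequality in $\mathcal S^{2n}$.

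Several ingredients are borrowed. The change of variables in Lemma 3.4 and the test vectors in Proposition 3.6 come from [3, Lemma 3.4 and Proposition 3.10]. Proposition 2.2 refines an inequality of Meng, Sun, and Zhao [12, Proposition 1], and passes to the convex hull as in [3, Proposition 2.7]. The orthogonality of primal and dual directions is the usual first step in nonsingularity proofs [2, 3, 9]. The bound (2.3) is folklore, and estimates of its kind are common in work on error bounds; see, e.g., [8, Example 4.4]. All of these ingredients are proved below.

Section 2 contains the inequality and the two test elements. Section 3 proves the theorem, Section 4 treats the smoothed system, and Section 5 concludes.

## 2. Generalized Jacobians

Let $\Xi$ be a locally Lipschitz map between Euclidean spaces. Its B-subdifferential $\partial_B\Xi(x)$ consists of all limits of derivatives $\Xi'(x^k)$, where $x^k\to x$ through points of Fréchet differentiability. Clarke's generalized Jacobian $\partial\Xi(x)$ is the convex hull of $\partial_B\Xi(x)$.

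We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $A\in\mathcal S^n$, put

$$
|A|:=\sqrt{A^2},\qquad A_+:=\tfrac12(|A|+A),\qquad A_-:=\tfrac12(|A|-A).
$$

Then $A=A_+-A_-$, $A_\pm\succeq0$, $A_+A_-=A_-A_+=0$, and $\|A_\pm\|_2\le\|A\|_2$. The projector $\Pi$ is nonexpansive and is given by $\Pi(A)=A_+$. Let $\mathcal N(S)$ be the normal cone to $\mathcal S^n_+$ at $S$. The complementarity condition in (1.2) has the standard equivalent forms

$$
X,S\succeq0,\ XS=0\quad\Longleftrightarrow\quad -X\in\mathcal N(S)\quad\Longleftrightarrow\quad X=\Pi(X-S). \tag{2.1}
$$

The following inequality is the basis of the paper.

**LEMMA 2.1.** *Let $A,B\in\mathcal S^n$, $\Delta X:=B_+-A_+$, and $\Delta S:=B_--A_-$. Then*

$$
\|A_+\Delta S\|^2+\|A_-\Delta X\|^2\le-\|A\|_2\|B\|_2\,\langle\Delta X,\Delta S\rangle. \tag{2.2}
$$

*Proof.* For $X,S\succeq0$ we have $XS=X^{1/2}(X^{1/2}S^{1/2})S^{1/2}$ and $\|X^{1/2}S^{1/2}\|^2=\langle X,S\rangle$. Hence

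$$
\|XS\|^2\le\|X\|_2\|S\|_2\,\langle X,S\rangle. \tag{2.3}
$$

Since $A_+A_-=B_+B_-=0$,

$$
A_+\Delta S=A_+B_-,\qquad A_-\Delta X=A_-B_+,\qquad
-\langle\Delta X,\Delta S\rangle=\langle A_+,B_-\rangle+\langle A_-,B_+\rangle .
$$

Apply (2.3) to the pairs $(A_+,B_-)$ and $(A_-,B_+)$, and add. □

Let $\mathcal K(A)$ be the set of linear maps $V:\mathcal S^n\to\mathcal S^n$ that satisfy the infinitesimal form of (2.2):

$$
\|A_+(H-V(H))\|^2+\|A_-V(H)\|^2\le\|A\|_2^2\,\langle V(H),H-V(H)\rangle\qquad\forall\,H\in\mathcal S^n. \tag{2.4}
$$

**PROPOSITION 2.2.** *For every $A\in\mathcal S^n$, the set $\mathcal K(A)$ is convex and contains $\partial\Pi(A)$.*

*Proof.* For fixed $H$, the left side of (2.4) is convex in $V$ and the right side is concave in $V$. So $\mathcal K(A)$ is convex.

If $\Pi$ is differentiable at $A$, put $V=\Pi'(A)$ and take $B=A+tH$ in (2.2). As $t\to0$, we have $\Delta X/t\to V(H)$ and $\Delta S/t\to V(H)-H$. Dividing (2.2) by $t^2$ therefore gives (2.4) in the limit.

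Both sides of (2.4) are continuous in $(A,V)$, so $\partial_B\Pi(A)\subseteq\mathcal K(A)$ for every $A$. Convexity gives $\partial\Pi(A)\subseteq\mathcal K(A)$. □

We next recall the two test elements of [3]. Write $A=P\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)P^T$ with $P$ orthogonal, and let $\circ$ be the entrywise product. Consider the map

$$
H\mapsto P\,[\,U\circ(P^THP)\,]\,P^T,\qquad
U_{ij}:=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|}. \tag{2.5}
$$

It is denoted by $V^0$ when $0/0$ is read as $0$, and by $V^{\mathcal I}$ when $0/0$ is read as $1$.

**LEMMA 2.3.** *For every $A\in\mathcal S^n$,*

$$
V^0=\lim_{t\downarrow0}\Pi'(A-tI),\qquad V^{\mathcal I}=\lim_{t\downarrow0}\Pi'(A+tI). \tag{2.6}
$$

*In particular, both maps belong to $\partial_B\Pi(A)$. Moreover, for $H\in\mathcal S^n$,*

$$
A_+H=0\ \Longrightarrow\ V^0(H)=0,\qquad\quad A_-H=0\ \Longrightarrow\ V^{\mathcal I}(H)=H. \tag{2.7}
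$$

*Proof.* Suppose first that $A$ is nonsingular. The square root is smooth on positive definite matrices, so $\Pi$ is smooth near $A$. Let $D=\Pi'(A)H$. Differentiating $A_+A_-=0$ gives $DA_-+A_+(D-H)=0$. Adding the transpose gives

$$
|A|D+D|A|=A_+H+HA_+ .
$$

Read entrywise in the basis $P$, this says that $\Pi'(A)$ is the map (2.5), which is Löwner's formula [11].

For arbitrary $A$ and small $t>0$, the matrices $A\pm tI$ are nonsingular and are diagonalized by $P$. Their coefficients in (2.5) tend to $U_{ij}$ when $(\lambda_i,\lambda_j)\ne(0,0)$. When $\lambda_i=\lambda_j=0$, the coefficient is $0$ for $A-tI$ and $1$ for $A+tI$. This proves (2.6).

If $A_+H=0$, then $(P^THP)_{ij}$ can be nonzero only when $\lambda_i,\lambda_j\le0$, and there the coefficient of $V^0$ is $0$. If $A_-H=0$, it can be nonzero only when $\lambda_i,\lambda_j\ge0$, and there the coefficient of $V^{\mathcal I}$ is $1$. This proves (2.7). □

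## 3. Equivalent Conditions

From now on, fix a KKT point $\overline Z=(\overline X,\bar y,\overline S)$ and put $\overline A:=\overline X-\overline S$. By (2.1), $\overline A_+=\overline X$ and $\overline A_-=\overline S$. Let $\mathcal T(X)$ be the tangent cone to $\mathcal S^n_+$ at $X$, and let $\operatorname{lin}\mathcal T(X)$ be the largest subspace that it contains.

**DEFINITION 3.1.** *The primal and the dual constraint nondegeneracy conditions at $\overline Z$ are, respectively,*

$$
\mathcal A\operatorname{lin}\mathcal T(\overline X)=\Re^m
\qquad\text{and}\qquad
\mathcal A^*\Re^m+\operatorname{lin}\mathcal T(\overline S)=\mathcal S^n. \tag{3.1}
$$

We use these conditions in their familiar orthogonal form (cf. [1]).

**LEMMA 3.2.** *The two conditions in* (3.1) *are equivalent, respectively, to*

$$
y\in\Re^m,\quad \overline X(\mathcal A^*y)=0\quad\Longrightarrow\quad y=0, \tag{3.2}
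$$

$$
H\in\mathcal S^n,\quad \mathcal AH=0,\quad \overline SH=0\quad\Longrightarrow\quad H=0. \tag{3.3}
$$

*Proof.* For $X\succeq0$, the cone $\mathcal T(X)$ is the polar of $\mathcal N(X)=\{-N: N\succeq0,\ XN=0\}$. Hence

$$
[\operatorname{lin}\mathcal T(X)]^\perp=\operatorname{span}\mathcal N(X)=\{H\in\mathcal S^n: XH=0\}.
$$

The last equality holds because the ranges of $H_\pm$ lie in the range of $H$, so that $XH=0$ implies $XH_\pm=0$. Now take orthogonal complements in (3.1). □

For $\delta=(\delta^1,\delta^2,\delta^3)\in\mathcal S^n\times\Re^m\times\mathcal S^n$, consider the perturbed KKT system

$$
\delta^1=C-\mathcal A^*y-S,\qquad \delta^2=\mathcal AX-b,\qquad \delta^3\in X+\mathcal N(S). \tag{3.4}
$$

**DEFINITION 3.3.**

(a) *The point $\overline Z$ is strongly regular if there are neighborhoods $\mathcal B$ of $0$ and $\mathcal V$ of $\overline Z$ such that* (3.4) *has exactly one solution in $\mathcal V$ for each $\delta\in\mathcal B$, and this solution is Lipschitz in $\delta$.*

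(b) *The map $F$ has a Lipschitz local inverse at $\overline Z$ if the same holds with the equation $F(Z)=\delta$ in place of* (3.4).

(c) *The map $F$ is a locally Lipschitz homeomorphism near $\overline Z$ if, for some open set $\mathcal O\ni\overline Z$, the Lipschitz map $F:\mathcal O\to F(\mathcal O)$ is bijective and has a Lipschitz inverse.*

Property (b) implies (c): take for $\mathcal O$ the interior of $\mathcal V\cap F^{-1}(\mathcal B)$.

**LEMMA 3.4.** *The point $\overline Z$ is strongly regular if and only if $F$ has a Lipschitz local inverse at $\overline Z$.*

*Proof.* Let $\Gamma$ be the set of pairs $(\delta,Z)$ satisfying (3.4), and let $\Gamma_F$ be the set of pairs with $F(Z)=\delta$. Each of the two properties says that the corresponding set coincides near $(0,\overline Z)$ with the graph of a Lipschitz function $s$, defined near $0$, with $s(0)=\overline Z$.

By (2.1), the inclusion in (3.4) means $X-\delta^3=\Pi(X-\delta^3-S)$. Thus (3.4) is equivalent to

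$$
F(Z+J\delta)=L\delta,\qquad\text{where } J\delta:=(0,0,\delta^3),\quad L\delta:=(\delta^1-\delta^3,\delta^2,\delta^3).
$$

So the linear bijection $(\delta,Z)\mapsto(L\delta,Z+J\delta)$ fixes $(0,\overline Z)$ and carries $\Gamma$ onto $\Gamma_F$. It carries the graph of $s$ onto the graph of $(s+J)\circ L^{-1}$, and its inverse carries the graph of $s$ onto the graph of $s\circ L-J$. Both operations preserve Lipschitz continuity. □

For a linear map $V:\mathcal S^n\to\mathcal S^n$, define

$$
W_V(\Delta X,\Delta y,\Delta S):=\big(-\mathcal A^*\Delta y-\Delta S,\ \ \mathcal A\Delta X,\ \ \Delta X-V(\Delta X-\Delta S)\big).
$$

The map $F$ is differentiable at $(X,y,S)$ if and only if $\Pi$ is differentiable at $X-S$; for the "only if" part, vary $X$ alone. Its derivative is then $W_{\Pi'(X-S)}$. Every sequence $A^k\to\overline A$ arises in this way from the points $(A^k+\overline S,\bar y,\overline S)\to\overline Z$. Since $V\mapsto W_V$ is affine and injective, it follows that

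$$
\partial_BF(\overline Z)=\{W_V:V\in\partial_B\Pi(\overline A)\},\qquad
\partial F(\overline Z)=\{W_V:V\in\partial\Pi(\overline A)\}. \tag{3.5}
$$

Put $W^0:=W_{V^0}$ and $W^{\mathcal I}:=W_{V^{\mathcal I}}$, with $V^0$ and $V^{\mathcal I}$ taken at $\overline A$. By Lemma 2.3, both belong to $\partial_BF(\overline Z)$. They form the set denoted by $\mathrm{ex}(\partial_BF(\overline Z))$ in [3].

**PROPOSITION 3.5.** *If both conditions in* (3.1) *hold, then $W_V$ is nonsingular for every $V\in\mathcal K(\overline A)$.*

*Proof.* Suppose $W_V(\Delta X,\Delta y,\Delta S)=0$. Then $\Delta S=-\mathcal A^*\Delta y$ and $\mathcal A\Delta X=0$, so $\langle\Delta X,\Delta S\rangle=0$. For $H:=\Delta X-\Delta S$ we have $V(H)=\Delta X$ and $H-V(H)=-\Delta S$. Therefore (2.4) reads

$$
\|\overline X(\mathcal A^*\Delta y)\|^2+\|\overline S\,\Delta X\|^2\le0 .
$$

Now (3.2) gives $\Delta y=0$, hence $\Delta S=0$, and (3.3) gives $\Delta X=0$. □

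**PROPOSITION 3.6.** *If $W^0$ and $W^{\mathcal I}$ are nonsingular, then both conditions in* (3.1) *hold.*

*Proof.* If $\overline X(\mathcal A^*y)=0$, then (2.7) gives $W^0(0,y,-\mathcal A^*y)=0$, so $y=0$. If $\mathcal AH=0$ and $\overline SH=0$, then (2.7) gives $W^{\mathcal I}(H,0,0)=0$, so $H=0$. Thus (3.2) and (3.3) hold. □

The last tool is Clarke's inverse function theorem [4], [5, Theorem 7.1.1]:

*Let $\Xi$ be a locally Lipschitz map of a Euclidean space into itself, and let every element of $\partial\Xi(x)$ be nonsingular. Then there is a Lipschitz map $s$, defined near $\Xi(x)$, such that $s\circ\Xi$ is the identity near $x$ and $\Xi\circ s$ is the identity near $\Xi(x)$.*

We can now prove the theorem of Chan and Sun.

**THEOREM 3.7.** *For any KKT point $\overline Z$ of* (1.1), *the following statements are equivalent.*

(i) *$\overline Z$ is strongly regular.*

(ii) *$F$ is a locally Lipschitz homeomorphism near $\overline Z$.*

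(iii) *The primal and dual constraint nondegeneracy conditions* (3.1) *hold.*

(iv) *All elements of $\partial F(\overline Z)$ are nonsingular.*

(v) *All elements of $\partial_BF(\overline Z)$ are nonsingular.*

(vi) *$W^0$ and $W^{\mathcal I}$ are nonsingular.*

*Proof.* (iii) $\Rightarrow$ (iv). Combine (3.5) with Propositions 2.2 and 3.5.

(iv) $\Rightarrow$ (i). By Clarke's theorem, $F$ has a Lipschitz local inverse at $\overline Z$. Apply Lemma 3.4.

(i) $\Rightarrow$ (ii). Use Lemma 3.4 and the observation after Definition 3.3.

(ii) $\Rightarrow$ (v). There is $c>0$ such that $\|F(Z')-F(Z)\|\ge c\|Z'-Z\|$ for all $Z,Z'\in\mathcal O$. Hence $\|F'(Z)\Delta Z\|\ge c\|\Delta Z\|$ for all $\Delta Z$, at every $Z\in\mathcal O$ where $F$ is differentiable. This bound passes to limits, and so to every element of $\partial_BF(\overline Z)$.

(v) $\Rightarrow$ (vi). Both maps belong to $\partial_BF(\overline Z)$.

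(vi) $\Rightarrow$ (iii). This is Proposition 3.6. □

**REMARK 3.8.** The proof explains why the B-subdifferential and its convex hull behave alike here. Both contain $W^0$ and $W^{\mathcal I}$, and both lie in the convex set $\{W_V:V\in\mathcal K(\overline A)\}$. By Propositions 3.5 and 3.6, any family with these two properties consists of nonsingular maps exactly when (3.1) holds.

## 4. The Smoothed System

The smoothing Newton methods considered in [3] use the function

$$
\Phi(\varepsilon,A):=\tfrac12\big(A+\sqrt{\varepsilon^2I+A^2}\,\big),\qquad(\varepsilon,A)\in\Re\times\mathcal S^n,
$$

and solve $E(\varepsilon,Z)=0$, where

$$
E(\varepsilon,X,y,S):=\big(\varepsilon,\ \ C-\mathcal A^*y-S,\ \ \mathcal AX-b,\ \ X-\Phi(\varepsilon,X-S)\big).
$$

We reduce $\Phi$ to the projector by a block embedding; a related device appears in [16]. Let

$$
M(\varepsilon,A):=\begin{bmatrix}A&\varepsilon I\\ \varepsilon I&-A\end{bmatrix}\in\mathcal S^{2n}.
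$$

The square of this matrix is block diagonal, with both blocks equal to $\varepsilon^2I+A^2$. With $X:=\Phi(\varepsilon,A)$ and $S:=X-A$, we therefore have

$$
M(\varepsilon,A)_+=\begin{bmatrix}X&\frac\varepsilon2I\\ \frac\varepsilon2I&S\end{bmatrix},\qquad
M(\varepsilon,A)_-=\begin{bmatrix}S&-\frac\varepsilon2I\\ -\frac\varepsilon2I&X\end{bmatrix}. \tag{4.1}
$$

In particular, $\Phi$ and $E$ are Lipschitz continuous.

**LEMMA 4.1.** *The set $\{\widehat V(0,\cdot):\widehat V\in\partial_B\Phi(0,\overline A)\}$ contains $V^0$ and $V^{\mathcal I}$ and is contained in $\mathcal K(\overline A)$. The same holds with $\partial\Phi$ in place of $\partial_B\Phi$.*

*Proof.* Keep $\varepsilon$ fixed, and let $\Delta X$ and $\Delta S$ be the increments of $X$ and $S$ when $A$ is replaced by $B$. The increments of the two matrices in (4.1) are $\mathrm{diag}(\Delta X,\Delta S)$ and $\mathrm{diag}(\Delta S,\Delta X)$. Apply Lemma 2.1 to $M(\varepsilon,A)$ and $M(\varepsilon,B)$, discard the off-diagonal blocks on the left, and divide by $2$. This gives

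$$
\|X\Delta S\|^2+\|S\Delta X\|^2\le-\|M(\varepsilon,A)\|_2\|M(\varepsilon,B)\|_2\,\langle\Delta X,\Delta S\rangle .
$$

If $\Phi$ is differentiable at $(\varepsilon,A)$, take $B=A+tH$, divide by $t^2$, and let $t\to0$. For $V:=\Phi'(\varepsilon,A)(0,\cdot)$ we obtain

$$
\|X(H-V(H))\|^2+\|S\,V(H)\|^2\le\|M(\varepsilon,A)\|_2^2\,\langle V(H),H-V(H)\rangle .
$$

As $(\varepsilon,A)\to(0,\overline A)$, we have $X\to\overline A_+$, $S\to\overline A_-$, and $\|M(\varepsilon,A)\|_2\to\|\overline A\|_2$. Hence $\widehat V(0,\cdot)\in\mathcal K(\overline A)$ for all $\widehat V\in\partial_B\Phi(0,\overline A)$. Since $\mathcal K(\overline A)$ is convex, this extends to all $\widehat V\in\partial\Phi(0,\overline A)$.

For small $t>0$, the function $\Phi$ is smooth near $(0,\overline A\pm tI)$. It is even in $\varepsilon$, and $\Phi(0,\cdot)=\Pi$. Thus

$$
\Phi'(0,\overline A\pm tI)(\tau,H)=\Pi'(\overline A\pm tI)H .
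$$

By (2.6), the maps $(\tau,H)\mapsto V^0(H)$ and $(\tau,H)\mapsto V^{\mathcal I}(H)$ belong to $\partial_B\Phi(0,\overline A)$. □

**THEOREM 4.2.** *For any KKT point $\overline Z$ of* (1.1), *each of the following statements is equivalent to those of Theorem* 3.7.

(vii) *All elements of $\partial_BE(0,\overline Z)$ are nonsingular.*

(viii) *All elements of $\partial E(0,\overline Z)$ are nonsingular.*

*Proof.* Repeat the argument for (3.5), varying $(\varepsilon,X)$ in place of $X$. It shows that the elements of $\partial_BE(0,\overline Z)$ are exactly the maps

$$
(\tau,\Delta X,\Delta y,\Delta S)\mapsto\big(\tau,\ -\mathcal A^*\Delta y-\Delta S,\ \mathcal A\Delta X,\ \Delta X-\widehat V(\tau,\Delta X-\Delta S)\big)
$$

with $\widehat V\in\partial_B\Phi(0,\overline A)$, and likewise for $\partial E$ and $\partial\Phi$. Every null vector of such a map has $\tau=0$. So the map is nonsingular if and only if $W_{\widehat V(0,\cdot)}$ is nonsingular. By Lemma 4.1 and Remark 3.8, each of (vii) and (viii) is equivalent to (3.1). □

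## 5. Conclusions

We have proved the Chan–Sun equivalences at an arbitrary KKT point of a linear SDP problem, for both the projection system and its smoothed version. Inequality (2.2) gives the sufficiency of nondegeneracy, and the derivatives of $\Pi$ along $\overline A\pm tI$ give its necessity. Theorem 4.2 supplies the nonsingularity property on which the quadratic convergence result in [3] is based; we have not revisited the rest of that convergence analysis.

The key step, Proposition 3.5, uses the linearity of (1.1) through the identity $\langle\Delta X,\Delta S\rangle=0$. For nonconvex problems the Hessian of the Lagrangian enters this inner product, and our argument does not replace the second order analysis of [15].
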